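\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[ruled,linesnumbered]{algorithm2e}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}

\newcommand{\bbE}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\bbU}{\mathbb U}
\newcommand{\cA}{\mathcal A}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cY}{\mathcal Y}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathrm F}
\newcommand{\SI}{\mathrm{SI}}
\newcommand{\MI}{\mathrm{MI}}

\begin{document}

\title{\bf From typical to exact validity of imputation-based randomization tests under interference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
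Imputation-based randomization tests replace the potential outcomes hidden by interference with draws from a model. Their type I error rate is controlled on average over that model, and for fixed potential outcomes it can be close to one. We prove that the model can be removed from the validity guarantee at no asymptotic cost in local power. Take any test, based on any statistic, whose type I error rate is close to $\alpha$ for most outcome vectors generated by the model. We construct a test that has level $\alpha$ for every outcome vector and every sample size, and that has the same asymptotic power against local alternatives with independent outcomes. The loss is bounded independently of the sample size. The result covers Bernoulli, completely randomized, stratified and two-stage designs at any fixed missing rate, and the hypothesis of no spillover on every network. For stable statistics, the single-imputation test can be reproduced by an exact test if and only if it is valid for most outcome vectors. The proof combines analytic continuation in the fraction of imputed outcomes with reverse hypercontractivity of the design.
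\end{abstract}

\section{Introduction}

The appeal of the \emph{Fisher randomization test} (FRT) is that its validity comes from the design alone. It holds for any statistic, any sample size and any fixed potential outcomes. When units interfere, most hypotheses of interest leave some potential outcomes unknown, and the FRT cannot be computed.

One response keeps exact validity and changes the test. \emph{Conditional randomization tests} (CRTs) restrict attention to units and assignments on which the hypothesis is sharp \citep{aronow,athey,basse,puelz}. Pairwise tests compare two assignments at a time, using the units observed under both \citep{zhong,liu}. Both approaches discard observations, and they can lose much of their power when many outcomes are missing.

A second response keeps the test and gives up exact validity. Following \citet{rubin}, \citet{han} proposed the \emph{imputation-based randomization test} (IRT), which draws the unknown outcomes from a model and averages the resulting Fisher $p$-values. They proved that its type I error rate is at most $2\alpha$ on average over independent outcomes from a known distribution. They also obtained an asymptotic version for an estimated distribution, under a condition that they verify for vanishing missing rates. Their simulations suggest more. On each simulated set of potential outcomes the error rate was near $\alpha$, and the power often far exceeded that of the exact tests, even with $80\%$ of the outcomes missing.

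Such evidence concerns \emph{typical} outcome vectors. At atypical ones the IRT can fail badly (Example~\ref{ex:stars}). An analyst who sees a fifth of a vector has no evident way of telling whether it is typical. It is therefore unclear whether the power of imputation is available to design-based inference or is bought with the model.

In this paper, we show that it is available. We give a general reduction, the \emph{audited randomization test}, that turns calibration at most outcome vectors into exact validity at all of them (Theorem~\ref{thm:main}). It requires no linearity, no bound on the influence of individual units and no limit distribution. In particular, whenever imputation asymptotically recovers Fisher's decision under the model, an exact test has the local power of the infeasible FRT (Theorem~\ref{thm:irt}). The outcome distribution need not be known (Theorem~\ref{thm:unknown}). We know of no earlier reduction of this kind for partially sharp hypotheses. Our constants are very large, so the results settle what is possible and do not yet give a tool for routine use.

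Several ingredients have precedents. Checking a model only as far as a guarantee requires is the idea of testable learning \citep{rubinfeld}, and \citet{berger} use a preliminary confidence statement to handle nuisance parameters. Extrapolation in a noise level goes back to \citet{cook}. Related complex-analytic estimates appear in population recovery \citep{polyanskiy} and in the study of the heat semigroup \citep{mendel}. Our confidence bound rests on the reverse hypercontractive inequality of \citet{mossel}.

\section{Preliminaries}

\subsection{Potential Outcomes and the Design}

There are $N$ units. Let $Z=(Z_1,\dots,Z_M)$ collect the random variables drawn by the experimenter. These are usually the treatments, but they may include cluster-level draws. The law $P$ of $Z$ is known, and $z$ ranges over its support. Unit $i$ receives the exposure $m_i(z)$ and shows the outcome $Y_i(m_i(z))$. For two exposures $a$ and $b$, we test
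\[
H_0^{\{a,b\}}:\quad Y_i(a)=Y_i(b)=:\theta_i,\qquad i=1,\dots,N .
\]
Under this hypothesis, assignment $z$ reveals $\theta_i$ for the units in $\bbU(z)=\{i:m_i(z)\in\{a,b\}\}$. We drop any unit that is never revealed.

\begin{assumption}[Design]\label{as:design}
The variables $Z_1,\dots,Z_M$ are partitioned into independent strata. Each stratum is either a single variable or a uniformly random permutation of a fixed list. Each variable takes each of its possible values with probability at least $\kappa>0$.
\end{assumption}

\begin{assumption}[Local missingness]\label{as:local}
Whether $i\in\bbU(z)$ is determined by $(z_k)_{k\in\Gamma_i}$, where $|\Gamma_i|\le D$. Each $k$ belongs to at most $D$ of the sets $\Gamma_i$.
\end{assumption}

Assumption~\ref{as:local} restricts only \emph{whether} an outcome is revealed. Which of the two exposures a unit receives may depend on all of $z$. For the hypothesis of no spillover on untreated units, $\bbU(z)$ is the set of untreated units. Then $D=1$ under Bernoulli, complete or stratified randomization, on every network. The assumptions also cover two-stage designs with clusters of bounded size, and any contrast of neighborhood exposures on a network of bounded degree.

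\subsection{Exact Tests and the Fisher Randomization Test}

A function $f(z,\theta)$ is \emph{observable} if it depends on $\theta$ only through $\theta_{\bbU(z)}$. Its design average is
\[
\bar f(\theta)=\sum_z P(z)f(z,\theta).
\]
A \emph{test} is an observable function $\phi$ with values in $[0,1]$, read as a rejection probability. Thus $\bar\phi(\theta)$ is its type I error rate at the fixed vector $\theta$. Fix $\alpha\in(0,1)$. A test is \emph{exact} if $\bar\phi(\theta)\le\alpha$ for every $\theta$.

Given a statistic $T(z,\theta)$, Fisher's $p$-value is
\[
p_\F(z,\theta)=P\{z':T(z',\theta)\ge T(z,\theta)\}.
\]
Let $\phi^\F$ be the corresponding rejection rule, randomized at the critical value so that $\bar\phi^\F\equiv\alpha$. In general $\phi^\F$ is not observable, even when $T$ is.

\subsection{Imputation-based Tests}

\begin{assumption}[Working model]\label{as:model}
Outcomes take values in a finite set $\cY$. The working model draws $\theta_i\sim g_i$ independently, where $g_i(y)\ge\gamma>0$ for all $i$ and $y$.
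\end{assumption}

The analyst chooses the working model. It is used to construct tests and to evaluate power, and exactness will never require it to be true. Continuous outcomes are treated by rounding, as explained after Corollary~\ref{cor:power}. Unless stated otherwise, $\bbE$, $\bbP$ and the norms $\|\cdot\|_\nu$ refer to independent $Z\sim P$ and $\theta\sim\prod_i g_i$.

The IRT has a single-imputation and a multiple-imputation form:
\[
\phi^\SI=\bbE(\phi^\F\mid Z,\theta_{\bbU(Z)}),\qquad
\phi^\MI=\ind\{p_\MI\le\alpha\},\quad p_\MI=\bbE(p_\F\mid Z,\theta_{\bbU(Z)}).
\]
They satisfy $\bbE\phi^\SI=\alpha$ and $\bbE\phi^\MI\le2\alpha$ \citep{meng,han}. Neither statement controls the error rate at a given $\theta$.

We measure the typical behavior of a test by its \emph{calibration error}
\[
\Delta(\phi)=\|\bar\phi-\alpha\|_2 .
\]
If $\tilde Z$ is an independent copy of $Z$, then
\[
\Delta(\phi)^2=\bbE\big[\{\phi(Z,\theta)-\alpha\}\{\phi(\tilde Z,\theta)-\alpha\}\big].
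\]
So $\Delta(\phi)$ can be estimated by simulation before any data are seen.

\section{Audited Randomization Test}

\subsection{Methodology}

Let $\phi$ be any test. We perturb it slightly, estimate the type I error rate of the perturbed test at the unknown $\theta$, and allow a rejection only if that rate is certified to be near $\alpha$.

\paragraph{Re-imputation.}
Let $\theta^{(t)}$ keep each coordinate of $\theta$ with probability $t$ and otherwise redraw it from $g_i$, independently across units. Define $R_tf(z,\theta)$ as the expectation of $f(z,\theta^{(t)})$ with $(z,\theta)$ fixed. The operator $R_t$ preserves observability and commutes with design averaging. Also $R_tR_{t'}=R_{tt'}$. If $f=\sum_Af_A$ is the orthogonal (Hoeffding) decomposition in $\theta$, indexed by sets $A$ of units, then
\begin{equation}\label{eq:spectral}
R_tf=\sum_At^{|A|}f_A .
\end{equation}
Fix $s\in(0,1)$, thought of as close to one, and put $\rho=\sqrt s$. The perturbed test is $R_s\phi$.

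\paragraph{Estimating the error rate.}
Put $f=\phi-\alpha$ and $q_A=P\{z:A\subseteq\bbU(z)\}$. The Horvitz--Thompson estimator of $R_t\bar f(\theta)$ is
\begin{equation}\label{eq:HT}
H_t(z,\theta)=\sum_{A\subseteq\bbU(z)}\frac{t^{|A|}}{q_A}\,\bar f_A(\theta).
\end{equation}
It is well behaved only for small $t$, that is, when most outcomes are re-imputed. We reach $t=\rho$ by extrapolation. With small nodes $t_1,\dots,t_n$ and weights $c_1,\dots,c_n$ given by Lemma~\ref{lem:estimate}, set
\begin{equation}\label{eq:xi}
\xi=\Big(R_\rho f-\sum_{j=1}^nc_jR_{t_j}f\Big)+\sum_{j=1}^nc_jH_{t_j}.
\end{equation}
The first term is the extrapolation error. It is observable, and including it makes $\xi$ unbiased at every $\theta$.

\paragraph{Auditing.}
An unbiased estimator does not by itself give a confidence bound, because its mean may come from rare assignments. We therefore evaluate $\xi$ on synthetic experiments near the observed one. Given $(z,\theta)$, generate $(Z',\theta')$ as follows.
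\begin{enumerate}
\item Put each unit in a set $W$ independently with probability $1-\rho$.
\item Draw $\theta_i'\sim g_i$ for $i\in W$, and set $\theta_i'=\theta_i$ for $i\notin W$.
\item Call variable $k$ \emph{free} if it belongs to no $\Gamma_i$ with $i\notin W$. Obtain $Z'$ from $z$ by redrawing the free variables from their conditional law under $P$ given the others.
\end{enumerate}
Units outside $W$ are revealed under $Z'$ exactly when they are revealed under $z$. Hence $(Z',\theta'_{\bbU(Z')})$ can be simulated from the observed data. For an observable $u$, and the exponent $\nu$ given by Lemma~\ref{lem:audit}, the \emph{audit statistic}
\[
\cA u(z,\theta)=\big\{\bbE\big(|u(Z',\theta')|^\nu\mid z,\theta\big)\big\}^{1/\nu}
\]
is therefore observable. For a tolerance $\eps\in(0,1)$, the audited randomization test is
\begin{equation}\label{eq:psi}
\psi=\frac{1}{1+\eps}\,R_s\phi\cdot\ind\{\cA\xi\le\tau\},\qquad \tau=\frac{\eps\alpha^{3/2}}2 .
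\end{equation}

\begin{algorithm}[ht]
\KwIn{Observed data, design $P$, working model $(g_i)$, test $\phi$, level $\alpha$, constants $s$ and $\eps$.}
(Estimation) Form the function $\xi$ in Eq.~\eqref{eq:xi}.\\
(Audit) Average $|\xi|^\nu$ over synthetic experiments. If the average exceeds $\tau^\nu$, stop without rejecting.\\
(Re-imputation) Redraw each observed outcome from $g_i$ with probability $1-s$.\\
(Testing) Apply $\phi$. If it rejects, reject with probability $1/(1+\eps)$.
\caption{Audited Randomization Test}
\end{algorithm}

\subsection{Theoretical Results}

Assumptions~\ref{as:design}--\ref{as:model} hold throughout this section. In asymptotic statements, $N\to\infty$ with $\alpha,\kappa,D,\gamma$ fixed. Proofs are in the Supplementary Material.

First, the audit yields a design-based upper confidence bound for the mean of \emph{any} observable function of the re-imputed data.

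\begin{lemma}\label{lem:audit}
There is $\nu\ge4$, depending only on $(\rho,D,\gamma)$, such that for every observable $u$, every fixed $\theta$ and every $\tau>0$,
\[
P\{z:\cA u(z,\theta)\le\tau\}^{1/2}\;|R_\rho\bar u(\theta)|\le2\tau .
\]
Moreover, $\|\cA u\|_\nu=\|u\|_\nu$.
\end{lemma}

The price of this bound is a high moment. The next lemma controls that moment for $\xi$.

\begin{lemma}\label{lem:estimate}
Let $t_0=(\kappa/e)^D\{\gamma/(\nu-1)\}^{1/2}$. There are $\omega\in(0,1)$ and $\Lambda<\infty$, depending only on $(\rho,\nu,t_0)$, with the following property. For every $n\ge1$ there are nodes $t_j\in(0,t_0]$ and real weights $c_j$, depending only on $(\rho,\nu,t_0,n)$, such that $\sum_j|c_j|\le\Lambda^n$ and, for every test $\phi$,
\[
\bar\xi(\theta)=R_\rho\bar\phi(\theta)-\alpha\quad\text{for all }\theta,
\qquad
\|\xi\|_\nu\le\omega^n+\Lambda^n\Delta(\phi).
\]
\end{lemma}

From now on, $n$ is the least integer with $\omega^n\le\eps\tau$. Our main result is the following.

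\begin{theorem}\label{thm:main}
There is a constant $C$, depending only on $(\alpha,s,\kappa,D,\gamma)$, such that for every $N$, every test $\phi$ and every $\eps\in(0,1)$, the test $\psi$ in Eq.~\eqref{eq:psi} satisfies:
\begin{enumerate}
\item[(i)] $\bar\psi(\theta)\le\alpha$ for every $\theta\in\cY^N$;
\item[(ii)] $\|\psi-R_s\phi\|_1\le2\eps+C\eps^{-C}\Delta(\phi)$.
\end{enumerate}
In particular, some exact test lies within $(C+2)\Delta(\phi)^{1/(C+1)}$ of $R_s\phi$ in $L^1$.
\end{theorem}

The constant does not depend on the sample size or the statistic. It depends on the network only through $D$.

To compare powers, let $\cQ(h)$ be the following class of local alternatives. The assignment has law $P$. Given $Z=z$, the outcomes of the units $i\in\bbU(z)$ are independent with arbitrary laws $g_{i,z}$ satisfying
\[
\sum_{i\in\bbU(z)}\chi^2(g_{i,z}\,\|\,g_i)\le h .
\]
This includes all spillover effects of order $N^{-1/2}$, however they vary with the unit and the assignment. It also includes large effects on a bounded number of units. When we speak of the power of $\phi^\F$, the unrevealed coordinates follow the working model.

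We call a sequence of tests \emph{stable} if
\[
\lim_{s\uparrow1}\limsup_{N\to\infty}\|R_s\phi_N-\phi_N\|_2=0 .
\]
In words, redrawing a small random fraction of the outcomes rarely matters.

\begin{corollary}\label{cor:power}
For any two tests $\phi,\psi$ and any $Q\in\cQ(h)$,
\begin{equation}\label{eq:power}
|\bbE_Q\psi-\bbE_Q\phi|\le e^{h/2}\big\{\|\psi-R_s\phi\|_1^{1/2}+(1-s)(1+h)\big\}.
\end{equation}
Consequently, if $\Delta(\phi_N)\to0$, there are exact tests $\psi_N$ such that
\[
\sup_{Q\in\cQ(h)}|\bbE_Q\psi_N-\bbE_Q\phi_N|\to0\qquad\text{for every }h .
\]
If $\phi_N$ is also stable, then $\|\psi_N-\phi_N\|_1\to0$.
\end{corollary}

For continuous outcomes, partition the line into cells of probability at least $\gamma$ under each $g_i$, and replace $\phi$ by its conditional expectation given $Z$ and the cells. By Jensen's inequality this does not increase $\Delta$. The resulting audited test is exact for all real $\theta$. The bound \eqref{eq:power} gains the term $(e^hh')^{1/2}$, where $h'$ bounds the part of $\sum_i\chi^2(g_{i,z}\|g_i)$ lost by rounding. For normal shifts of order $N^{-1/2}$, a fine partition makes $h'$ arbitrarily small.

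We now return to the IRT.

\begin{theorem}\label{thm:irt}
Let $T_N$ be any sequence of statistics.
\begin{enumerate}
\item[(i)] Suppose that $\phi_N^\SI$ is stable. There are exact tests with $\|\psi_N-\phi_N^\SI\|_1\to0$ if and only if
\begin{equation}\label{eq:typical}
\bbP\{\bar\phi_N^\SI(\theta)>\alpha+\delta\}\to0\qquad\text{for every }\delta>0 .
\end{equation}
Without stability, Eq.~\eqref{eq:typical} still implies $\Delta(\phi_N^\SI)\to0$.
\item[(ii)] If some tests $\phi_N$ satisfy $\|\phi_N-\phi_N^\F\|_1\to0$, then $\Delta(\phi_N)\to0$. In that case there are exact tests with the same asymptotic power as $\phi_N^\F$, uniformly over each $\cQ(h)$.
\item[(iii)] Suppose that $T_N$ is observable, and that $(T_N(Z,\theta),T_N(\tilde Z,\theta))$ converges in law to a pair of independent variables with a continuous distribution function. Then $\phi_N^\SI$ and $\phi_N^\MI$ satisfy the hypothesis of (ii). If all $g_i$ equal one fixed $g$, so does the version of $\phi_N^\MI$ that imputes from the empirical distribution of the revealed outcomes.
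\end{enumerate}
\end{theorem}

The condition in (iii) is that of \citet{hoeffding}. It says only that the randomization distribution has a nonrandom continuous limit, and it is the standard starting point for the large-sample theory of the FRT.

Next, we remove the need to know the outcome distribution.

\begin{theorem}\label{thm:unknown}
Let $\phi_N$ be any tests, and fix $h,\delta>0$. There are exact tests $\psi_N$, not depending on $g$, with the following property. Let $g$ be any distribution on $\cY$ with $\min_yg(y)\ge\gamma$ such that $\Delta(\phi_N)\to0$ under the working model $g_i\equiv g$. Then, with $\cQ(h)$ centered at $g$,
\[
\limsup_{N\to\infty}\ \sup_{Q\in\cQ(h)}|\bbE_Q\psi_N-\bbE_Q\phi_N|\le\delta .
\]
\end{theorem}

By Theorem~\ref{thm:irt}(iii), this applies under Hoeffding's condition to the empirical-distribution IRT recommended by \citet{han}, at any fixed missing rate.

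Finally, the sum in Eq.~\eqref{eq:HT} has exponentially many terms, but in the leading case it need not be formed.

\begin{corollary}\label{cor:compute}
Suppose that treatments are independent and $\Gamma_i=\{i\}$. There is an exact randomized test satisfying Theorem~\ref{thm:main}(ii), with $5\eps$ in place of $2\eps$ and a larger $C$, that uses $\phi$ only by running it on at most $C\eps^{-C}$ simulated data sets. This number does not depend on $N$.
\end{corollary}

\section{Examples}

\subsection{Failure of the Unaudited Test}

\begin{example}[Star networks]\label{ex:stars}
Take $k$ disjoint stars with $m$ leaves each, where $k$ is even and $k,m\to\infty$. Treat units independently with probability $r$. Test for no spillover using the absolute difference in means between untreated units with and without a treated neighbor. Let the working model be uniform on $\{-1,1\}$.

Suppose that $\theta$ equals $1$ on half of the stars and $-1$ on the others, so that its empirical distribution matches the working model exactly. The type I error rate of either IRT then tends to
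\[
2\Phi\{(1-r)\Phi^{-1}(\alpha/2)\},
\]
where $\Phi$ is the standard normal distribution function. This is about $0.70$ for $r=0.8$ and $\alpha=0.05$, and it tends to one as $r\to1$. Nevertheless, both tests are stable and satisfy Theorem~\ref{thm:irt}(iii). They can therefore be made exact with asymptotically no change under the model.
\end{example}

\subsection{Limits of the Reduction}

Re-imputation cannot be omitted from Theorem~\ref{thm:main}, nor stability from Theorem~\ref{thm:irt}(i).

\begin{example}[An unstable statistic]\label{ex:code}
Let $\bbU(Z)$ be a uniformly random half of the units, and let the working model be uniform on $\{0,1\}$. Given a list of $\lceil-2^{N/2}\log(1-\alpha)\rceil$ binary vectors, let $T_N$ indicate that the revealed outcomes agree with a vector on the list. The lists can be chosen so that $\Delta(\phi_N^\SI)\to0$, while all exact tests satisfy
\[
\limsup_{N\to\infty}\bbE(\psi_N\phi_N^\SI)\le-\alpha\log(1-\alpha).
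\]
At $\alpha=0.05$, an exact test asymptotically retains at most $5.2\%$ of the rejections of the IRT. A test that ignores the data retains $5\%$.
\end{example}

Some condition on the design is also needed.

\begin{example}[Vanishing overlap]
Reveal one unit, chosen uniformly at random. Let the working model be Bernoulli with mean $\alpha$, and let $\phi_N$ be the revealed outcome. This test is stable, and $\Delta(\phi_N)\to0$. Exactness at $\theta=(1,\dots,1)$, however, forces $\bbE(\psi_N\phi_N)\le\alpha^2$. Here $\kappa=1/N$.
\end{example}

\section{Discussion}

For the designs considered here, a test calibrated at most outcome vectors can be replaced by a test valid at all of them, with the same asymptotic local power. Simulations that fix a few random outcome vectors and vary the assignment measure precisely the quantity $\Delta$ on which this reduction depends.

The results have three limitations. First, the exponent in Theorem~\ref{thm:main} deteriorates rapidly as $s\to1$, and our bounds are not numerically useful at ordinary sample sizes. Second, power is guaranteed only near the working model. Far from it, including under large effects, the audit may block rejection, so a small part of the level should be reserved for a conventional exact test. Third, we have not treated tests whose error rate stays below $\alpha$ for most $\theta$ but does not concentrate. This cannot happen with single imputation, but our arguments do not exclude it for multiple imputation.

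\appendix
\section*{Supplementary Material}
\section{Proofs}

\subsection{Results Used from the Literature}

\begin{itemize}
\item[(F1)] \emph{Reverse hypercontractivity} \citep{mossel}. Let a finite, reversible, continuous-time Markov chain have stationary law $P$ and Dirichlet form $\mathcal E$. Suppose that $\lambda\,\mathrm{Ent}_P(f)\le\mathcal E(f,\log f)$ for all $f>0$. Then the stationary chain $(X_t)$ satisfies, for all sets $E$ and $B$,
\[
\Pr(X_0\in E,\ X_t\in B)\ge\{P(E)P(B)\}^{1/c},\qquad c=1-e^{-\lambda t/2}.
\]
\item[(F2)] \emph{Modified logarithmic Sobolev inequalities} \citep{goel,bobkov}. There is a universal $\lambda>0$ for which the hypothesis of (F1) holds for two chains: the chain that redraws one variable at rate one, and the chain that applies uniformly random transpositions to $m$ positions at rate $m$. The hypothesis passes to products of independent chains with the same $\lambda$. It implies $\mathrm{Var}_P(f)\le(2/\lambda)\mathcal E(f,f)$.
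\item[(F3)] \emph{Hypercontractivity} \citep[Chapter~10]{odonnell}. Under Assumption~\ref{as:model}, a function $f$ of $\theta$ satisfies $\|R_\sigma f\|_\nu\le\|f\|_2$ for $\nu>2$ and $0\le\sigma\le\{\gamma/(\nu-1)\}^{1/2}$.
\item[(F4)] \emph{Analyticity} \citep[Chapter~III]{stein}. For $\nu\ge2$, a symmetric Markov semigroup extends to contractions on complex $L^\nu$ at complex times $\zeta$ with $|\arg\zeta|<\pi/\nu$. In particular, $\|R_{\exp(-\zeta)}f\|_\nu\le\|f\|_\nu$, where $R_t$ is defined for complex $t$ by Eq.~\eqref{eq:spectral}.
\end{itemize}
Running the chains in (F2) independently on the strata gives a chain with stationary law $P$. We call it the \emph{design chain}.

\subsection{Proof of Lemma~\ref{lem:audit}}

Fix $\theta$, draw $Z\sim P$, and generate $(W,\theta',Z')$ as in the audit. Until the last paragraph, all probabilities refer to this experiment. Given $(W,\theta')$, the law of $Z'$ is $P$. So $Z'$ is independent of $\theta'$, and $\theta'$ has the law of $\theta^{(\rho)}$. Therefore
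\begin{equation}\label{eq:mean}
\bbE\,u(Z',\theta')=R_\rho\bar u(\theta).
\end{equation}
Put
\[
\eta=(1-\rho)\gamma,\qquad v=(\eta/D)^D,\qquad t=v^3/11,\qquad c=1-e^{-\lambda t/2},\qquad \nu=4/c .
\]
In Steps 1--3 we condition on $\theta'$.

\emph{Step 1: many variables are free.}
The events $\{i\in W\}$ are conditionally independent. If $\theta_i'\ne\theta_i$, the event has probability one. Otherwise it has probability
\[
\frac{(1-\rho)g_i(\theta_i)}{\rho+(1-\rho)g_i(\theta_i)}\ge\eta .
\]
For each pair $(i,k)$ with $k\in\Gamma_i$, toss an independent coin with success probability $\eta/D$. A unit has at least one success with probability at most $\eta$, independently across units. We can therefore couple the coins with $W$ so that every such unit lies in $W$. Let $V_0$ be the set of variables all of whose coins succeed. Every variable in $V_0$ is free. Variables belong to $V_0$ independently, each with probability at least $v$.

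\emph{Step 2: the design chain can be run inside $V_0$.}
Let $V$ be the set of variables touched by the moves of the design chain up to time $t$. We claim that the moves can be coupled with $V_0$ so that $V\subseteq V_0$. It suffices to consider one stratum. For a single variable, the claim follows from $1-e^{-t}\le v$.

In a permutation stratum of size $m$, the touched set is uniform given its size. That size is at most $\min(m,2J)$, where $J$ is Poisson with mean $tm$. Let $S$ be binomial with parameters $(m,v)$. It suffices to show that
\begin{equation}\label{eq:dom}
\Pr(J\ge k)\le\Pr\{S\ge\min(m,2k)\}\qquad\text{for all }k\ge1 .
\end{equation}
If $k\le vm/4$, Chernoff's bound gives
\[
\Pr(S<2k)\le e^{-vm/8}\le e^{-tm}\le\Pr(J<k).
\]
If $k>vm/4$, then
\[
\Pr(J\ge k)\le(etm/k)^k\le(4et/v)^k\le v^{2k}\le\Pr\{S\ge\min(m,2k)\}.
\]
This proves Eq.~\eqref{eq:dom} and the claim.

\emph{Step 3: a two-set inequality.}
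Carry out these couplings independently of $Z$. Let $Z''$ be the result of applying the moves to $Z$, with fresh values for the redrawn single variables. Each move preserves $P$. Hence, given $W$, both $Z$ and $Z''$ have law $P$, and they agree on the variables that are not free.

For a set $E$ of assignments, let $K_E$ be its conditional probability under $P$ given the values of those variables. Then
\[
\Pr(Z\in E,\ Z''\in B)\le\bbE\min(K_E,K_B)\le(\bbE K_EK_B)^{1/2}=\Pr(Z\in E,\ Z'\in B)^{1/2}.
\]
The pair $(Z,Z'')$ is the stationary design chain at times $0$ and $t$. By (F1) and (F2),
\begin{equation}\label{eq:twoset}
\Pr(Z\in E,\ Z'\in B\mid\theta')\ge\{P(E)P(B)\}^{\nu/2}.
\end{equation}

\emph{Step 4: conclusion.}
Let $E=\{z:\cA u(z,\theta)\le\tau\}$, and assume $P(E)>0$. Write $X=|u(Z',\theta')|$. For $x>0$, apply Eq.~\eqref{eq:twoset} with $B=\{z':|u(z',\theta')|>x\}$ and average over $\theta'$. Jensen's inequality on the left and Markov's inequality on the right give
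\[
\{P(E)\Pr(X>x)\}^{\nu/2}\le\Pr(Z\in E,\ X>x)\le(\tau/x)^\nu .
\]
Therefore
\[
\bbE X\le\int_0^\infty\min\Big\{1,\frac{\tau^2}{P(E)x^2}\Big\}\,dx=\frac{2\tau}{P(E)^{1/2}} .
\]
Together with Eq.~\eqref{eq:mean}, this proves the first assertion.

If $\theta$ is drawn from the working model, then $(Z',\theta')$ has the same law as $(Z,\theta)$. This proves the second assertion. \qed

\subsection{Proof of Lemma~\ref{lem:estimate}}

\emph{Step 1: inclusion probabilities.}
Put $\beta=(\kappa/e)^D$. We claim that $q_A\ge\beta^{|A|}$ whenever $q_A>0$. Choose $z$ with $A\subseteq\bbU(z)$. Then $A\subseteq\bbU(Z)$ whenever $Z$ agrees with $z$ on $\bigcup_{i\in A}\Gamma_i$, a set of at most $D|A|$ variables.

Consider a permutation stratum of size $m$ in which value $l$ appears $m_l\ge\kappa m$ times. Take a feasible pattern on $k$ of its positions, using value $l$ exactly $k_l$ times. Write $(m)_k$ for the falling factorial, which satisfies $(m)_k\ge(m!)^{k/m}\ge(m/e)^k$. The pattern has probability
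\[
\frac{\prod_l(m_l)_{k_l}}{(m)_k}\ge(\kappa/e)^k .
\]
A single variable contributes a factor of at least $\kappa$. Multiplying over strata proves the claim.

\emph{Step 2: the Horvitz--Thompson terms.}
Since $f$ is observable, $f_A(z,\cdot)=0$ unless $A\subseteq\bbU(z)$. So $\bar f_A=0$ when $q_A=0$. It follows that $\bar H_t=R_t\bar f$ at every $\theta$. Hence $\bar\xi=R_\rho\bar f=R_\rho\bar\phi-\alpha$, whatever the nodes and weights.

Let $\sigma=\{\gamma/(\nu-1)\}^{1/2}$, so that $t_0=\beta\sigma$. For $t\le t_0$ and each $z$, (F3) and orthogonality give
\begin{equation}\label{eq:HTbound}
\|H_t(z,\cdot)\|_\nu^2\le\sum_{A\subseteq\bbU(z)}\frac{(t/\sigma)^{2|A|}}{q_A^2}\|\bar f_A\|_2^2\le\|\bar f\|_2^2=\Delta(\phi)^2 .
\end{equation}

\emph{Step 3: extrapolation.}
For $w$ in the open unit disc, define
\[
\zeta(w)=\log(1/\rho)\Big(\frac{1+w}{1-w}\Big)^{2/\nu},\qquad G(w)=R_{\exp\{-\zeta(w)\}}f .
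\]
We have $|\arg\zeta(w)|<\pi/\nu$ and $|f|\le1$. By (F4), applied for each $z$, the analytic function $G$ satisfies $\|G(w)\|_\nu\le1$. Also $G(0)=R_\rho f$.

Choose $w_0\in(0,1)$ with $e^{-\zeta(w_0)}\le t_0$. For $j=1,\dots,n$, put
\[
\omega=\frac{1+w_0}2,\qquad d=\frac{1-w_0}{2n},\qquad w_j=w_0+jd\le\omega,\qquad t_j=e^{-\zeta(w_j)}\le t_0 .
\]
Define
\[
B(w)=\prod_{j=1}^n\frac{w_j-w}{1-w_jw},\qquad c_j=-\frac{B(0)}{w_jB'(w_j)} .
\]
For $\omega<r<1$, the residue theorem gives
\[
G(0)-\sum_{j=1}^nc_jG(w_j)=\frac{B(0)}{2\pi\mathrm i}\oint_{|w|=r}\frac{G(w)}{wB(w)}\,dw .
\]
As $r\uparrow1$, $|B|$ tends to one uniformly on the contour. Thus
\begin{equation}\label{eq:extrap}
\Big\|R_\rho f-\sum_jc_jR_{t_j}f\Big\|_\nu\le B(0)\le\omega^n .
\end{equation}
Finally, $B(0)/w_j\le1$ and
\[
|B'(w_j)|\ge\prod_{k\ne j}|w_k-w_j|=d^{\,n-1}(j-1)!\,(n-j)!\,.
\]
Hence
\[
\sum_j|c_j|\le\frac{(2/d)^{n-1}}{(n-1)!}\le\Lambda^n,\qquad\Lambda=\frac{4e}{1-w_0}.
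\]
Combining this with Eqs.~\eqref{eq:HTbound} and \eqref{eq:extrap} gives the bound on $\|\xi\|_\nu$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Fix $\theta$, and let $E=\{z:\cA\xi(z,\theta)\le\tau\}$. If $P(E)\le\alpha$, then $\bar\psi(\theta)\le P(E)\le\alpha$. If $P(E)>\alpha$, then Lemmas~\ref{lem:audit} and \ref{lem:estimate} give
\[
R_s\bar\phi(\theta)-\alpha=R_\rho\bar\xi(\theta)\le2\tau/\sqrt\alpha=\eps\alpha .
\]
In this case $\bar\psi(\theta)\le R_s\bar\phi(\theta)/(1+\eps)\le\alpha$. This proves (i).

For (ii), note that $0\le R_s\phi-\psi\le\eps+\ind\{\cA\xi>\tau\}$. By Markov's inequality and the two lemmas,
\[
\bbP(\cA\xi>\tau)\le\|\xi\|_\nu/\tau\le\eps+\Lambda^n\Delta(\phi)/\tau .
\]
Since $n\le1+\log(\eps\tau)/\log\omega$, we have $\Lambda^n/\tau\le C\eps^{-C}$ for a suitable $C$.

For the last assertion, take $\eps=\Delta(\phi)^{1/(C+1)}$. If $\Delta(\phi)=0$, then $R_s\phi$ is itself exact. \qed

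\subsection{Proof of Corollary~\ref{cor:power}}

The likelihood ratio of $Q$ is $\ell=\prod_{i\in\bbU(z)}g_{i,z}(\theta_i)/g_i(\theta_i)$. Fix $z$ and write $x_i=\chi^2(g_{i,z}\|g_i)$. For $A\subseteq\bbU(z)$, the component $\ell_A$ has squared norm $\prod_{i\in A}x_i$. The components with $|A|=k$ therefore have total squared norm at most $h^k/k!$. Using $1-s^k\le k(1-s)$, we obtain
\[
\|\ell\|_2^2\le e^h,\qquad
\|\ell-R_s\ell\|_2^2\le(1-s)^2\sum_k\frac{k^2h^k}{k!}\le(1-s)^2(1+h)^2e^h .
\]
Since $R_s$ is self-adjoint,
\[
\bbE_Q\psi-\bbE_Q\phi=\bbE\{\ell(\psi-R_s\phi)\}+\bbE\{(R_s\ell-\ell)\phi\}.
\]
The Cauchy--Schwarz inequality gives Eq.~\eqref{eq:power}.

If $\Delta(\phi_N)\to0$, let $s_N\uparrow1$ and $\eps_N\downarrow0$ so slowly that the bound in Theorem~\ref{thm:main}(ii) tends to zero. This gives the claim about power. By Eq.~\eqref{eq:spectral}, $\|R_s\phi-\phi\|_2$ is nonincreasing in $s$. Stability therefore implies $\|R_{s_N}\phi_N-\phi_N\|_2\to0$, which gives the last claim.

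For continuous outcomes, let $x_i'\le x_i$ be the divergences after rounding. Conditioning $\phi$ on the cells changes its power by at most the $L^2$ distance between $\ell$ and its conditional expectation. Given $z$, the square of that distance is
\[
\prod_i(1+x_i)-\prod_i(1+x_i')\le e^h\sum_i(x_i-x_i')\le e^hh' .
\]
This is the additional term stated after the corollary. \qed

\subsection{Proof of Theorem~\ref{thm:irt}}

(i) The variable $\bar\phi_N^\SI-\alpha$ is bounded and has mean zero. Hence Eq.~\eqref{eq:typical} is equivalent to $\bbE(\bar\phi_N^\SI-\alpha)_+\to0$, and this is equivalent to $\Delta(\phi_N^\SI)\to0$. Sufficiency now follows from Corollary~\ref{cor:power}. For necessity, every exact $\psi_N$ satisfies $\bbE(\bar\phi_N^\SI-\alpha)_+\le\|\phi_N^\SI-\psi_N\|_1$.

(ii) Since $\bar\phi_N^\F\equiv\alpha$, we have $\Delta(\phi_N)^2\le\|\phi_N-\phi_N^\F\|_1$. Also
\[
|\bbE_Q\phi_N-\bbE_Q\phi_N^\F|\le e^{h/2}\|\phi_N-\phi_N^\F\|_1^{1/2}.
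\]
The claim follows from Corollary~\ref{cor:power}.

(iii) Let $F$ be the limiting distribution function, and let $F_\theta$ be that of $T_N(Z,\theta)$ given $\theta$. The hypothesis gives $\bbE F_\theta(x)\to F(x)$ and $\bbE F_\theta(x)^2\to F(x)^2$. As $F$ is continuous, $\sup_x|F_\theta(x)-F(x)|\to0$ in probability.

Put $p_0=1-F(T_N)$, which is observable and asymptotically uniform. Then $\|p_\F-p_0\|_2\to0$, and conditioning gives $\|p_\MI-p_0\|_2\to0$. The largest atom of $F_\theta$ vanishes in probability. So $\phi_N^\F$, $\phi_N^\SI$ and $\phi_N^\MI$ all differ from $\ind\{p_0\le\alpha\}$ by $o(1)$ in $L^1$.

For empirical imputation we use a variance bound. If $|a_i|\le1$, then
\begin{equation}\label{eq:var}
\mathrm{Var}_P\Big(\sum_{i\in\bbU(Z)}a_i\Big)\le8D^3N/\lambda .
\end{equation}
Indeed, the sum depends on at most $DN$ variables. The design chain touches each at rate at most two, and a move changes the sum by at most $2D$. So Eq.~\eqref{eq:var} follows from (F2).

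Since $q_{\{i\}}\ge\beta$, at least $\beta N/2$ units are revealed with probability tending to one. The empirical distribution $\hat g$ of their outcomes thus satisfies $N\chi^2(\hat g\|g)=O_p(1)$. On the event that this quantity is at most $L$, the likelihood ratio between imputing from $\hat g$ and from $g$ has second moment at most $e^L$. The averaged $p$-value then differs from $p_0$ by at most
\[
e^{L/2}\,\bbE\{(p_\F-p_0)^2\mid Z,\theta_{\bbU(Z)}\}^{1/2}=o_p(1).
\]
This proves the last claim. \qed

\subsection{Proof of Theorem~\ref{thm:unknown}}

We choose the working model by randomized rounding, as in \citet{impagliazzo}, so that almost all assignments choose the same one.

Write $\cY=\{0,\dots,d\}$, and identify a distribution with its masses at $1,\dots,d$. Let $g_\theta$ be the empirical distribution of the whole vector $\theta$, and put
\[
\tilde g(y)=\frac1N\sum_{i\in\bbU(Z)}\frac{\ind\{\theta_i=y\}}{q_{\{i\}}} .
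\]
This estimator is design-unbiased for $g_\theta$. By Eq.~\eqref{eq:var}, its mean $\ell^1$ error is at most $C_1N^{-1/2}$ for every $\theta$, where $C_1$ depends only on $(\kappa,D,d)$.

Partition $\mathbb R^d$ into cubes of side $LN^{-1/2}$, shifted by an independent uniform vector. Let $[x]$ be the center of the cube containing $x$. For fixed $x$ and $x'$,
\begin{equation}\label{eq:round}
\Pr([x]\ne[x'])\le\sqrt N\,\|x-x'\|_{\ell^1}/L .
\end{equation}
If $x$ is a distribution with all masses at least $\gamma/2$, let $\psi^x$ be the test in Eq.~\eqref{eq:psi} for $\phi_N$ and the working model $g_i\equiv x$. It uses the constant $\gamma/2$ and tuning constants $(s,\eps)$ chosen below. For other $x$, let $\psi^x=0$. Let $\psi_N$ be the average over the shift of
\[
\frac{\alpha}{\alpha+C_1/L}\,\psi^{[\tilde g]} .
\]

\emph{Exactness.}
Fix $\theta$. By Eq.~\eqref{eq:round}, $[\tilde g]=[g_\theta]$ except with probability $C_1/L$. The point $[g_\theta]$ does not depend on $Z$, and each $\psi^x$ is exact. Thus $\psi^{[\tilde g]}$ rejects with probability at most $\alpha+C_1/L$, and $\psi_N$ is exact.

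\emph{Power.}
Under the model $g$, the mean $\ell^1$ distance between $\tilde g$ and $g$ is at most $(C_1+d)N^{-1/2}$. By Eq.~\eqref{eq:round} and the Cauchy--Schwarz inequality, every $Q\in\cQ(h)$ gives the event $[\tilde g]\ne[g]$ probability at most $e^{h/2}\{(C_1+d)/L\}^{1/2}$. Fix $L$ so that this bound plus $C_1/(\alpha L)$ is at most $\delta/2$.

For every shift, the point $x=[g]$ is within $LN^{-1/2}$ of $g$ in each coordinate. For large $N$ it is therefore a distribution with masses at least $\gamma/2$. Moreover, there is $h_1$, depending only on $(h,L,\gamma,d)$, such that $N\chi^2(x\|g)\le h_1$ and $\sum_i\chi^2(g_{i,z}\|x)\le h_1$.

Write $\Delta_x$ for the calibration error under the model $x$. The first of these bounds gives $\Delta_x(\phi_N)^2\le e^{h_1/2}\Delta_g(\phi_N)\to0$, uniformly in the shift. The second lets us apply Eq.~\eqref{eq:power} around $x$. With Theorem~\ref{thm:main}(ii), this yields
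\[
|\bbE_Q\psi^x-\bbE_Q\phi_N|\le e^{h_1/2}\big\{(2\eps)^{1/2}+(1-s)(1+h_1)\big\}+o(1),
\]
uniformly in $Q$ and the shift. Choose $s$ and $\eps$ so that the main term is at most $\delta/2$. None of $L,s,\eps$ depends on $g$. \qed

\subsection{Proof of Corollary~\ref{cor:compute}}

Here $q_A=\prod_{i\in A}q_{\{i\}}$ and $t_j\le q_{\{i\}}$. Form $\tilde\theta$ by keeping each revealed $\theta_i$ with probability $t_j/q_{\{i\}}$ and drawing every other coordinate from $g_i$. By Eq.~\eqref{eq:HT}, $H_{t_j}(z,\theta)$ is the expectation of $\phi(\tilde Z,\tilde\theta)-\alpha$, where $\tilde Z\sim P$ is independent.

So $2n+1$ runs of $\phi$ give an unbiased estimate of $\xi$ that is bounded by $\Xi=1+2\Lambda^n$. The map $x\mapsto|x|^\nu$ is $\nu\Xi^{\nu-1}$-Lipschitz on $[-\Xi,\Xi]$. Draw $m$ synthetic experiments. In each, average $m$ estimates of $\xi$ and take the $\nu$th absolute power. The mean of the results estimates $(\cA\xi)^\nu$ with mean absolute error at most $(\nu+1)\Xi^\nu m^{-1/2}$. For some $m$ polynomial in $1/\eps$, the error is at most $\tau^\nu/4$ except with probability $\eps\alpha$, whatever the data.

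Pass the audit when this estimate is at most $\tau^\nu/2$, and replace $1+\eps$ by $1+2\eps$ in Eq.~\eqref{eq:psi}. Outside the exceptional event, passing implies $\cA\xi\le\tau$. The type I error rate is therefore at most
\[
\frac{(1+\eps)\alpha+\eps\alpha}{1+2\eps}=\alpha .
\]
Outside the same event, $\cA\xi\le\tau/2$ implies passing. The $L^1$ distance from $R_s\phi$ is thus at most
\[
2\eps+\eps\alpha+2\|\xi\|_\nu/\tau\le5\eps+C\eps^{-C}\Delta(\phi).
\]
\qed

\subsection{Verification of Examples~\ref{ex:stars} and \ref{ex:code}}

\emph{Example~\ref{ex:stars}.}
Let $d(z)$ be the difference in mean sign between the stars with treated and with untreated hubs. Then $\{kr(1-r)\}^{1/2}d(Z)$ is asymptotically standard normal.

Consider a star of sign $\sigma$. The sum of $\theta_i$ over its untreated leaves has mean $m(1-r)\sigma$. The sum of the imputed vector over the leaves untreated under an independent $\tilde Z$ has mean $m(1-r)^2\sigma$. Each sum has variance at most $m$, and the sums are independent across stars and independent of the hubs' treatments. The hubs' own outcomes are negligible because $m\to\infty$.

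So the observed statistic is $|d(Z)|+o_p(k^{-1/2})$, while the reference statistic is $(1-r)|d(\tilde Z)|+o_p(k^{-1/2})$. This gives the stated error rate.

Under the working model, the difference in means is linear in $\theta$. Its normalized weights are uniformly small, and they are asymptotically orthogonal for independent assignments because $k\to\infty$. The central limit theorem gives the condition of Theorem~\ref{thm:irt}(iii) for the standardized statistic. It also gives stability, since the standardized differences at $\theta$ and $\theta^{(s)}$ are asymptotically jointly normal with correlation $s$.

\emph{Example~\ref{ex:code}.}
Let $J$ be the length of the list, and draw its vectors independently and uniformly. For fixed $(z,\theta)$, the probability of no match is $(1-2^{-N/2})^J\to1-\alpha$. The probability of no match under either $Z$ or $\tilde Z$ is
\[
\bbE\big(1-2\cdot2^{-N/2}+2^{-|\bbU(Z)\cup\bbU(\tilde Z)|}\big)^J\to(1-\alpha)^2,
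\]
because $|\bbU(Z)\cup\bbU(\tilde Z)|-N/2\to\infty$ in probability. Hence the mean of $\Delta(T_N)^2$ over lists tends to zero. Fix lists with $\Delta(T_N)\to0$.

Since $T_N$ is binary, $\|\phi_N^\F-T_N\|_1=\bbE|\bar T_N-\alpha|\to0$. As $T_N$ is observable, also $\|\phi_N^\SI-T_N\|_1\to0$, and so $\Delta(\phi_N^\SI)\to0$. Finally, exactness at each listed vector $y$ gives
\[
\bbE(\psi_NT_N)\le2^{-N/2}\sum_y\bar\psi_N(y)\le2^{-N/2}J\alpha\to-\alpha\log(1-\alpha).
\]
\qed

\end{document}
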